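\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\cl}{\operatorname{cl}}

\title{The Exact Stability Threshold of a Ring\\ Under Adversarial Injection of Dependent Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Adversarial Job Queueing model of Cholvi, Echag\"ue, Fern\'andez Anta and Thraves Caro, in which a rate-bounded adversary injects jobs made of tasks with AND/OR dependencies. They proved that feed-forward topologies are stable, and asked whether rings are stable and which topologies are. We determine the exact threshold of the directed ring of $n$ servers. It is a closed formula in $n$, the fan-out $\Delta$ of the jobs, and the ratio $\theta$ between the shortest and the longest processing time. Below the threshold, every work-conserving policy is stable, for arbitrary AND/OR joins and bounded activation delays. Above it, Nearest-To-Go is unstable. The threshold is $\theta/(1-(1-\theta)^n)$ for jobs without forks, and $2/(n+1)$ for unit tasks with binary forks. In the latter case, FIFO is also unstable above $2/n$. Finally, for every $\Delta$ and $\theta$, we characterize the topologies on which all work-conserving policies are stable at all rates below $1$.
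\end{abstract}

\section{Introduction}

This paper concerns systems of servers that receive an endless stream of jobs. Each job consists of tasks, each task is bound to a server, and some tasks have to wait for others. Service chains and microservice applications are typical examples. They differ from packet networks in three ways. A job may be cheap at one server and expensive at the next, one task may release several others (a \emph{fork}), and one task may wait for several others (a \emph{join}).

Cholvi, Echag\"ue, Fern\'andez Anta and Thraves Caro~\cite{CEFT} introduced the \emph{Adversarial Job Queueing} (AJQ) model for the worst-case analysis of such systems. An adversary injects the jobs and may load each server at rate at most $r$. The system is stable if its queues stay bounded. They proved that every work-conserving policy is stable when the \emph{topology}, which is the graph of dependencies between servers, is feed-forward. They left open whether rings are stable too, and asked for a characterization of the stable topologies.

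The ring is the natural test case, because for packets it is stable at every rate below $1$. We determine exactly how much of this guarantee remains for dependent tasks, and then give the characterization.

\subsection{Related Work}

AJQ generalizes the Adversarial Queuing Theory (AQT) of Borodin et al.~\cite{BKRSW}. Stability of the packet ring under all work-conserving policies was proved by Tassiulas and Georgiadis~\cite{TG} for sessions, and by Andrews et al.~\cite{AAFLLK} in AQT. Dai and Weiss~\cite{DW} proved it for fluid rings of Kelly type, and Bouillard~\cite{Bou} for servers with different rates in network calculus. In these results nothing forks or joins, and a service time is not chosen freely for each job at each server.

When service times are chosen freely, a ring can be unstable. The network of Kumar and Seidman~\cite{KS} and Rybko and Stolyar~\cite{RS} is a ring of two servers, so a bare negative answer to the ring question is implicit in their work. With service times $\theta$ and $1$, its symmetric version is unstable at loads above $(1+\theta)/2$. Dai and Vande Vate~\cite{DV} found the global stability region of all two-station fluid networks with fixed routes and constant arrival rates. They explain it through \emph{virtual stations}, which are sets of classes that are never served at the same time. We know of no earlier exact threshold for adversarial rings with varying processing times or with forks.

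Bramson~\cite{Bra1,Bra2} showed that FIFO networks that mix slow and quick visits can be unstable, even at arbitrarily small loads. Bhattacharjee, Goel and Lotker~\cite{BGL} proved that FIFO is unstable at every rate $r>0$ in AQT, on networks of size polynomial in $1/r$. The universally stable networks of AQT were studied by Goel~\cite{Goel} and characterized by \`Alvarez, Blesa and Serna~\cite{ABS}.

\subsection{Our Work}

Suppose that processing times lie in $[\theta,1]$ and that at most $\Delta$ tasks depend on any given task. Define
\begin{equation}\label{eq:y}
y_0=1,\qquad y_{i+1}=1-\frac{1-(1-\theta)y_i}{\Delta},\qquad Y_n=\sum_{i=0}^{n-1}y_i .
\end{equation}
With $\alpha=(1-\theta)/\Delta$ and $y_\infty=(\Delta-1)/(\Delta-1+\theta)$, we have $y_i=y_\infty+(1-y_\infty)\alpha^i$, and so
\[
Y_n=n\,y_\infty+(1-y_\infty)\frac{1-\alpha^n}{1-\alpha}.
\]
Our main result is that \emph{the threshold of the directed ring of $n\ge2$ servers is exactly $1/Y_n$}. Every work-conserving policy is stable for $r<1/Y_n$ (Theorem~\ref{thm:stable}), even if jobs wind around the ring many times and use arbitrary AND/OR joins. Nearest-To-Go is unstable for $r>1/Y_n$ (Theorem~\ref{thm:ntg}). We make no claim at the rate $1/Y_n$ itself. The case $\Delta=\theta=1$ gives threshold $1$ and contains the ring theorem of AQT.

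When $\Delta\ge2$, FIFO is almost the worst policy on the ring: its threshold is within a factor $1+1/n$ of $1/Y_n$ (Theorem~\ref{thm:fifo}).

Theorem~\ref{thm:top} answers the second question of~\cite{CEFT}. For $\Delta=\theta=1$, a topology is stable under all work-conserving policies at all rates below $1$ if and only if each of its strong components is a single server or a ring. For every other pair $(\Delta,\theta)$, each strong component must be a single server. Thus, as soon as jobs may fork or processing times may vary, the feed-forward condition of~\cite{CEFT} can be relaxed only by allowing loops.

We borrow three ideas. The stability proof uses one potential per server and compares an idle server with its predecessor, as in~\cite{TG,DW}. Both ring constructions create a virtual station~\cite{DV}, and the one for Nearest-To-Go has consecutive busy periods like the worst-case trajectories in~\cite{Bou}. The FIFO construction postpones work by inserting many cheap visits, as in~\cite{Bra1}. The main new ingredient is the potential of a job, which we define as the value of a one-player game on its dependencies, together with a sharp bound on that value (Lemma~\ref{lem:value}).

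\section{Model}

We recall the AJQ model from~\cite{CEFT}. A system $(S,P,\mathcal A)$ has a finite set $S$ of servers, a scheduling policy $P$ and an adversary $\mathcal A$. Time is continuous and the system starts empty.

{\bf Jobs.} A job $K$ is a finite set of tasks. A task $e$ has a server $s_e$, a processing time $t_e$, an activation delay, and a family of subsets of $K$ called its \emph{feasibility sets}. It becomes \emph{feasible} once all the tasks of one of these sets are completed. It is \emph{initial} if one of the sets is empty. A feasible task is \emph{delayed} until its activation delay has elapsed, and is then \emph{active} until it is completed. All jobs are \emph{doable}: their tasks can be listed so that each has a feasibility set consisting of earlier tasks. An injected job is \emph{pending} until all its tasks are completed.

{\bf Topologies.} A task \emph{depends} on every member of its feasibility sets. Let $G$ be a directed graph on $S$, possibly with loops, let $\Delta\ge1$ be an integer, and let $0<\theta\le1$. We write $\mathcal J(G,\Delta,\theta)$ for the set of jobs such that:
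\begin{itemize}
\item if $e$ depends on $g$, then $(s_g,s_e)$ is an arc of $G$;
\item at most $\Delta$ tasks depend on any given task;
\item all processing times lie in $[\theta,1]$.
\end{itemize}
Rescaling time does not change rates, so $\theta$ plays the role of $T_{min}/T_{max}$ in~\cite{CEFT}. For $n\ge2$, the \emph{ring} $R_n$ has servers $0,\dots,n-1$ and exactly the arcs $(j,j+1)$, with indices modulo $n$. We say that a strong component of $G$ is a ring if the subgraph it induces is one.

{\bf Scheduling policy.} Each server executes one task at a time, without preemption. Policies are work conserving, so a server is \emph{idle} only when it has no active task. They are otherwise arbitrary. Completions and injections at a given instant take effect before the servers choose. \textit{FIFO} prefers the task that became active first. We use Nearest-To-Go (\textit{NTG}) only for jobs that are rooted trees with all leaves at the same depth, where it prefers the task closest to the leaves. Ties are broken arbitrarily.

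{\bf Adversary.} The \emph{load} $\ell_s(K)$ is the total processing time of the tasks of $K$ at server $s$. An \emph{$(r,b)$-adversary}, with $0<r\le1$, injects a load of at most $r|I|+b$ for each server during each interval $I$. Its activation delays are at most some constant $D$. The system is \emph{stable} if the number of active tasks is bounded over time.

A job has at most $|S|b/\theta$ tasks, so a bound on the number of pending jobs implies stability. If $D=0$, every pending job has an active task, and the converse holds too.

\begin{definition}
The \emph{threshold} $r^*(G,\Delta,\theta)$ is the supremum of the rates $r\le1$ at which every policy is stable against every $(r,b)$-adversary with jobs in $\mathcal J(G,\Delta,\theta)$, for all $b$ and $D$. The graph $G$ is \emph{universally stable} for $(\Delta,\theta)$ if $r^*(G,\Delta,\theta)=1$.
\end{definition}

The numbers $y_i$ lie in $[0,1]$, and they are all positive unless $\Delta=\theta=1$. In terms of $z_i=1-y_i$, recurrence~\eqref{eq:y} reads
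\begin{equation}\label{eq:z}
z_0=0,\qquad \Delta z_{i+1}-z_i=\theta y_i .
\end{equation}

\section{Stability and Instability of the Ring}

\subsection{Stability of All Policies}

The worst that can happen on a ring is that one server at a time is congested and holds back the work of the others. We measure how much time a single job can contribute to such an execution.

Fix a job $K\in\mathcal J(R_n,\Delta,\theta)$ and a set $X\subseteq K$. A task is \emph{ready} in $X$ if it is not in $X$ and one of its feasibility sets is contained in $X$. Let $\cl_j(X)$ be obtained from $X$ by adding ready tasks of servers other than $j$, one at a time, until none is left. This is the smallest superset of $X$ all of whose ready tasks are at server $j$. In particular,
\begin{equation}\label{eq:cl}
X\subseteq X'\subseteq\cl_j(X)\quad\Longrightarrow\quad \cl_j(X')=\cl_j(X).
\end{equation}

A \emph{play} from $(j,X)$ places a pointer at server $j$ and replaces $X$ with $\cl_j(X)$. It then makes finitely many moves of two kinds.
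\begin{itemize}
\item \emph{Collect:} add a ready task, which is necessarily at the pointer, and gain its processing time.
\item \emph{Advance:} move the pointer to the next server.
\end{itemize}
After each move, the current set is replaced with its closure for the current pointer. Let $\varphi_j(X)$ be the largest total gain of a play from $(j,X)$. It depends on $X$ only through $\cl_j(X)$.

\begin{lemma}\label{lem:game}
For every $X$ and $j$, the following hold.
\begin{itemize}
\item[(a)] If $e$ is ready in $X$, then $\varphi_j(X\cup\{e\})\le\varphi_j(X)$. If also $s_e=j$, then $\varphi_j(X\cup\{e\})\le\varphi_j(X)-t_e$.
\item[(b)] If no task at server $j$ is ready in $X$, then $\varphi_j(X)\le\varphi_{j-1}(X)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $s_e\ne j$, then $X$ and $X\cup\{e\}$ have the same closure, by~\eqref{eq:cl}. If $s_e=j$, then $e$ is still ready in $\cl_j(X)$. Collecting it gains $t_e$ and leads to $\cl_j(X\cup\{e\})$.

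(b) No task at server $j-1$ is added while $\cl_{j-1}(X)$ is formed. Tasks at $j$ depend only on tasks at $j-1$, so none of them becomes ready or is added. Hence $\cl_{j-1}(X)\subseteq\cl_j(X)$. By~\eqref{eq:cl}, a play from $(j-1,X)$ that begins by advancing reaches $\cl_j(X)$ with the pointer at $j$.
\end{proof}

\begin{lemma}\label{lem:value}
For every $j$, we have $\varphi_j(\emptyset)\le\sum_{i=0}^{n-1}y_i\,\ell_{j+i}(K)$.
\end{lemma}

\begin{proof}
By symmetry, let $j=0$. Fix a play from $(0,\emptyset)$. For each task $e$ added in the play, let $\pi(e)$ be the position of the pointer when $e$ is added. We compare servers as integers in $\{0,\dots,n-1\}$. The task $e$ is collected if and only if $\pi(e)=s_e$. If $e$ is not initial, its \emph{trigger} is the task whose addition made $e$ ready. A task depends on its trigger. Hence the trigger is at the preceding server, and each task triggers at most $\Delta$ others.

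We claim that if $1\le s_e\le\pi(e)$, then $e$ has a trigger $g$, and $s_g<\pi(g)$. Divide the play into \emph{stages}, starting a new one each time the pointer moves. Regard initial tasks as becoming ready in the first stage. At the end of a stage, all ready tasks are at the pointer. So $e$ can remain ready past the end of a stage only if that stage has pointer $s_e$. Therefore $e$ became ready either in the stage in which it was added or in a stage with pointer $s_e$. In both cases the pointer was at least $s_e\ge1$. This excludes the first stage, so $e$ has a trigger $g$, and $\pi(g)\ge s_e>s_g$. The claim follows.

Among the added tasks at server $i$, let $c_i$ be the number with $\pi(e)=i$, and let $u_i$ be the number with $\pi(e)>i$. Then $u_{n-1}=0$, and the claim gives
\[
c_i+u_i\le\Delta u_{i-1}\qquad(1\le i\le n-1).
\]
Let $\gamma_i\le c_i$ be the gain made at server $i$. By~\eqref{eq:z},
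\[
\sum_{i=0}^{n-1}z_i\gamma_i
\le\sum_{i=1}^{n-1}z_i(\Delta u_{i-1}-u_i)
=\sum_{i=0}^{n-2}(\Delta z_{i+1}-z_i)u_i
=\sum_{i=0}^{n-1}\theta y_iu_i .
\]
Adding $\sum_iy_i\gamma_i$ to both sides gives $\sum_i\gamma_i\le\sum_iy_i(\gamma_i+\theta u_i)$. The tasks counted by $u_i$ are not collected, so $\gamma_i+\theta u_i\le\ell_i(K)$.
\end{proof}

We state the stability theorem for general graphs, as needed in Section~\ref{sec:top}. For $G=R_n$, its hypothesis is $r<1/Y_n$.

\begin{theorem}\label{thm:stable}
Suppose that every strong component $\Gamma$ of $G$ either is a ring and satisfies $rY_{|\Gamma|}<1$, or satisfies $r|\Gamma|<1$. Then every policy is stable against every $(r,b)$-adversary with jobs in $\mathcal J(G,\Delta,\theta)$.
\end{theorem}

\begin{proof}
Fix a component $\Gamma$ with $n$ servers, and let $N(t)$ be the number of injected jobs that have an uncompleted task in $\Gamma$ at time $t$. We show that $N$ is bounded. Call a server \emph{upstream} if it lies outside $\Gamma$ and has a path to $\Gamma$. By induction over the components in topological order, we may assume that the number of jobs with an uncompleted upstream task is bounded.

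{\bf Potentials.} Restrict each job to $\Gamma$ by deleting all other tasks, both from the job and from its feasibility sets. The restricted job is doable and has fan-out at most $\Delta$. Let $X_K(t)$ be the set of its tasks completed by time $t$. Any task that is executed in $\Gamma$ is ready in the current set $X_K$.

If $\Gamma$ is a ring with $rY_n<1$, use the functions $\varphi_j$ of the restricted jobs and set $\rho=rY_n$. Otherwise, number the servers modulo $n$ in any way, let each $\varphi_j(X)$ be the total processing time of the tasks of the restricted job outside $X$, and set $\rho=rn$. In this case Lemma~\ref{lem:game} holds trivially, and so does Lemma~\ref{lem:value} with all weights equal to $1$. In both cases $\rho<1$. Define
\[
V_j(t)=\sum_{K\text{ injected by }t}\varphi_j(X_K(t)),\qquad V(t)=\max_jV_j(t).
\]
A job has load at most $nb$ in $\Gamma$, so $V\le nbN$. A job counted by $N$ has a ready task, because it is doable. By Lemma~\ref{lem:game}(a), it contributes at least $\theta$ to some $V_j$. Thus $N\le nV/\theta$, and it suffices to bound $V$.

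{\bf Two inequalities.} Call a job \emph{exceptional} at time $t$ if it has a delayed task or an uncompleted upstream task. A job with a delayed task was injected, or had a task completed, during $[t-D,t]$. Processing times are at least $\theta$, so an interval of fixed length contains a bounded number of injections and completions. Hence the number of exceptional jobs is bounded. In any other job, all ready tasks are active. By Lemma~\ref{lem:game}(b), there is a constant $C$ such that
\begin{equation}\label{eq:idle}
V_j(t)\le V_{j-1}(t)+C\qquad\text{if $j$ is idle at time $t$.}
\end{equation}

Now let $t'\le t$, and suppose that $j$ is never idle in $(t'+1,t]$. Then the tasks that $j$ completes in $(t',t]$ have total length at least $t-t'-2$. By Lemma~\ref{lem:value}, the injections in $(t',t]$ add at most $\rho(t-t')+nb$ to $V_j$. So Lemma~\ref{lem:game}(a) gives
\begin{equation}\label{eq:busy}
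V_j(t)\le V_j(t')-(1-\rho)(t-t')+nb+2 .
\end{equation}
Set $\tau=n(C+nb+2)/(1-\rho)$ and consider any $t\ge\tau$.

{\bf Case 1: every server of $\Gamma$ is idle at some time in $[t-\tau,t]$.} Choose one such time for each server. Consider a job counted by $N(t)$ that was not injected and had no task completed in this interval. One of its tasks is ready throughout the interval, so the job is exceptional at the time chosen for that task's server. Hence $N(t)$ and $V(t)$ are bounded by constants independent of $t$.

{\bf Case 2: some server of $\Gamma$ is never idle in $[t-\tau,t]$.} Fix $j$ and put $t_0=t$. As long as server $j-i$ has an idle time in $[t-\tau,t_i]$, let $t_{i+1}$ be such a time within distance $1$ of their supremum. This procedure stops at some $i\le n-1$. For each $k<i$, apply~\eqref{eq:busy} to server $j-k$ on $[t_{k+1},t_k]$, and then~\eqref{eq:idle} at time $t_{k+1}$. Finally apply~\eqref{eq:busy} to server $j-i$ on $[t-\tau,t_i]$. Adding these inequalities,
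\[
V_j(t)\le V_{j-i}(t-\tau)-(1-\rho)\tau+n(C+nb+2)\le V(t-\tau).
\]

So $V(t)$ is at most the maximum of a constant and $V(t-\tau)$. Since $V$ is bounded on $[0,\tau]$, it is bounded at all times.
\end{proof}

\subsection{Instability of \textit{NTG}}

We now make the congestion travel around the ring like the pointer of the game.

\begin{theorem}\label{thm:ntg}
Let $n\ge2$ and $1/Y_n<r\le1$. Then \textit{NTG} is unstable against some $(r,b)$-adversary with jobs in $\mathcal J(R_n,\Delta,\theta)$. The jobs are rooted trees of height less than $n$, without activation delays. Consequently, for all $\Delta$ and $\theta$,
\[
r^*(R_n,\Delta,\theta)=1/Y_n .
\]
\end{theorem}

\begin{proof}
The last statement follows from the first and Theorem~\ref{thm:stable}. For the first, $Y_n>1$ excludes $\Delta=\theta=1$. Thus $\Delta>\theta$ and all $y_i$ are positive.

{\bf Jobs.} Every job is a complete $\Delta$-ary tree of some height $i\in\{0,\dots,n-1\}$. The root is initial, and every other task depends only on its parent. Leaves take time $1$ and internal tasks take time $\theta$. A job of height $0$ is a single leaf. We unroll the ring, so that an integer \emph{position} $p$ stands for server $p\bmod n$. If the root is at position $p$, the tasks of depth $d$ are at position $p+d$, and $p+i$ is the \emph{destination} of the job and of its tasks. Among tasks at the same position, \textit{NTG} prefers the smallest destination.

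For a large integer $M$, a \emph{batch} consists of $x_i=\lceil My_{n-1-i}/\Delta^i\rceil$ jobs of height $i$ for each $i$, all rooted at the same position. Put $E_i=x_i\Delta^i$ and $E=\sum_iE_i$. The batch has $E=MY_n+O(1)$ leaves, where $O(1)$ is bounded as $M$ grows. Iterating~\eqref{eq:z} gives $y_k+\theta\sum_{l=1}^ky_{k-l}\Delta^{-l}=1$. Hence the load of the batch on the server $i$ steps from the roots is
\[
E_i+\theta\sum_{l=1}^{n-1-i}E_{i+l}\Delta^{-l}=M+O(1).
\]
Let $\sigma$ be the largest of these loads divided by $r$. Since $x_1\ge1$, we have $\sigma>E_0$. Since $rY_n>1$, we can fix $M$, and then an integer $B\ge1$, such that
\begin{equation}\label{eq:par}
E>\sigma>1,\qquad (\Delta-\theta)x_1\ge2n\theta,\qquad (E-\sigma)B\ge2\sigma .
\end{equation}

{\bf Adversary.} At time $0$, the adversary injects $EB$ jobs of each height $1,\dots,n-1$, rooted at position $0$, and phase $1$ begins. Phase $w$ ends, and phase $w+1$ begins, as soon as no job with destination $w$ is pending. At times $\sigma,2\sigma,\dots$ after the start of phase $w$, and strictly before its end, the adversary injects a batch rooted at position $w$. Batches are at least $\sigma$ apart and load each server by at most $r\sigma$. So this is an $(r,b)$-adversary for a suitable $b$.

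Let $B_w$ be the number of batches of phase $w$, and put $B_w=B$ for $w\le0$. We prove by induction that the following hold at the start of phase $w$:
\begin{itemize}
\item[(i)] all pending jobs have destination at least $w$ and root at a position in $[w-n+1,w-1]$;
\item[(ii)] no task of a pending job has yet been started at a position $\ge w-1$, and no job with destination at least $w$ has been completed;
\item[(iii)] $B_v\ge B$ for all $v<w$.
\end{itemize}
They are clear for $w=1$. Assume them for $w$, and measure time from the start of the phase. Call a task \emph{urgent} if it has destination $w$ and is present and uncompleted at time $0$.

By (i) and (ii), the servers of positions $w-1$ and $w$ are free at time $0$. At least $x_1$ urgent roots are active at position $w-1$. Moreover, the number of urgent leaves is at least
\begin{equation}\label{eq:leaves}
\sum_{i=1}^{n-1}E_iB_{w-i}.
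\end{equation}
Indeed, the terms with $w-i\ge1$ count leaves of earlier batches. The other terms occur only if $w\le n-1$, add up to at most $EB$, and are covered by the initial jobs of height $w$.

{\bf Analysis of a phase.} We first analyze the phase as if internal tasks at position $w$ were forbidden to start, and then check that this prohibition has no effect. Under it, all active tasks are at positions in $[w-n+1,w]$, which belong to distinct servers. At positions below $w$, all these tasks take time $\theta$, and urgent tasks have priority.

For $0\le d\le n-2$, let $f_d(k)$ be the first time at which $k$ urgent tasks at position $w-n+1+d$ are completed, or all of them if there are fewer. We claim that
\begin{equation}\label{eq:pipe}
f_d(k)\le\theta(k+2d+1).
\end{equation}
We use induction on $d$ and $k$, with $f_d(0)=0$. We may assume that this position has at least $k\ge1$ urgent tasks. At least $k$ of them have become active by time $a=\theta(k+2d-1)$. For $d=0$, this holds because they are all roots. For $d>0$, it holds because $f_{d-1}(k)\le a$ and each urgent task at the preceding position activates its own children. A non-urgent task in service at time $a$ ends by $a+\theta$. So the $k$-th urgent task starts by time $\max\{f_d(k-1),a+\theta\}\le\theta(k+2d)$, which proves~\eqref{eq:pipe}.

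At position $w-1$, the $k$-th urgent task is completed at time $\theta k$ if $k\le x_1$, and by time $\theta(k+2n)$ in any case. By~\eqref{eq:par}, it is therefore always completed by time $\theta+\Delta(k-1)$. Each of these tasks activates $\Delta$ leaves, and every urgent leaf arises in this way. Hence the $l$-th urgent leaf is active by time $\theta+l-1$.

No task is active at position $w$ before time $\theta$. The leaves at position $w$ that are not urgent are jobs of height $0$, which are active from their injection. It follows that at each of the times $\theta,\theta+1,\theta+2,\dots$ before the end of the phase, the server of position $w$ finds an active leaf. Since \textit{NTG} prefers leaves, the prohibition has no effect.

{\bf Growth.} The phase ends because $E_0<\sigma$, and (i) and (ii) then hold for $w+1$. Its length is at most $(B_w+1)\sigma$, and at least $E_0B_w$ plus the sum~\eqref{eq:leaves}. Let $\mu=\min\{B_{w-1},\dots,B_{w-n+1}\}\ge B$. By~\eqref{eq:par},
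\[
(\sigma-E_0)B_w\ge(E-E_0)\mu-\sigma\ge(\sigma-E_0)\mu+\sigma .
\]
Thus $B_w\ge\mu+1$. This proves (iii) for $w+1$ and shows that $B_w\to\infty$. At least $B_w$ roots are active at the end of phase $w$, so the system is unstable.
\end{proof}

\subsection{Instability of \textit{FIFO}}

\textit{FIFO} does not sort tasks by destination. The adversary can do the sorting instead, by choosing how long each job travels before it forks.

\begin{theorem}\label{thm:fifo}
In each of the following cases, \textit{FIFO} is unstable against some $(r,b)$-adversary with jobs in $\mathcal J(G,\Delta,\theta)$ and no activation delays:
\begin{itemize}
\item[(a)] $G=R_n$, $\Delta\ge2$ and $1/(ny_\infty)<r\le1$;
\item[(b)] $G$ has a strong component with $n\ge2$ servers and $1/n+n^4\theta/\Delta<r\le1$.
\end{itemize}
\end{theorem}

\begin{proof}
Take a closed walk $v_0,\dots,v_{m-1}$ through the $n$ servers, with $m=n$ in case (a) and $m\le n(n-1)$ in case (b), and extend it periodically. Fix an integer $h\ge1$. A \emph{broom} of depth $d\ge h$ is a chain of $d-h$ tasks followed by a complete $\Delta$-ary tree of height $h$. Its tasks of depth $i$ are at $v_i$. Leaves take time $1$ and other tasks take time $\theta$.

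Choose $n$ residues $i$ modulo $m$ whose servers $v_i$ are distinct. A \emph{round} consists of $n$ brooms, one with depth in each chosen residue class, with all depths in $[h,h+m(m+1))$. Let $W$ bound the load of any round on any server. The adversary injects one round at each positive multiple of $W/r$, so it has rate $r$. We show that it can choose the depths so that no two leaves are ever executed simultaneously.

Put $a_0=0$. Let $a_{p+1}$ be the maximum of $a_p+\theta$ and the completion times of the tasks that became active at $v_p$ no later than $a_p$. These times are finite and tend to infinity. A task that becomes active at $v_p$ by time $a_p$ is completed by $a_{p+1}$. Under \textit{FIFO}, one that becomes active there after $a_p$ is completed after $a_{p+1}$. Since $v_{p+m}=v_p$,
\begin{equation}\label{eq:sand}
\begin{array}{c}
\text{a task that becomes active at $v_p$ during $(a_p,a_{p+m}]$}\\
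\text{is completed during $(a_{p+1},a_{p+m+1}]$.}
\end{array}
\end{equation}

At an injection time $t$, let $p$ be the largest multiple of $m$ with $a_p<t$. It is determined by the execution before $t$, and $t\in(a_p,a_{p+m}]$. By the Chinese remainder theorem, the adversary can choose each depth $d$, in its residue class and in the allowed range, so that $q=p+d$ is a multiple of $m+1$. Applying~\eqref{eq:sand} level by level, all leaves of this broom are executed at $v_q$ within $(a_q,a_{q+m+1}]$. These intervals are disjoint for distinct multiples $q$ of $m+1$, and leaves with the same $q$ share a server. So at most one leaf is in execution at any time.

Leaves are injected at rate $rn\Delta^h/W$ and completed at rate at most $1$. Hence the number of pending jobs is unbounded if $r>W/(n\Delta^h)$.

In case (a), the $n$ trees of a round place any given level on $n$ distinct servers. Together they load each server by $\Delta^h+\theta(\Delta^h-1)/(\Delta-1)\le\Delta^h/y_\infty$. We can therefore take $W=\Delta^h/y_\infty+n^2(n+1)$ and choose $h$ large. In case (b), take $h=1$ and $W=\Delta+\theta nm(m+1)\le\Delta+\theta n^5$.
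\end{proof}

For $\Delta\ge2$, the ratio between the rate $1/(ny_\infty)$ and the threshold $1/Y_n$ is
\[
\frac{Y_n}{ny_\infty}\le1+\frac{\theta\Delta}{n(\Delta-1)(\Delta-1+\theta)}\le1+\frac1n .
\]

\section{Topological Stability}\label{sec:top}

To classify all topologies we need one more construction, which uses neither forks nor unequal times. It is the counterpart, for arbitrary graphs of servers, of the two-cycle obstructions of AQT~\cite{Goel,ABS}. Note that an AJQ job may visit a server more than once.

\begin{proposition}\label{prop:unit}
Suppose that $G$ has a strong component with $n\ge2$ servers that is not a ring. Then $r^*(G,1,1)\le(n+9)/(n+10)$.
\end{proposition}

\begin{proof}
Let $Z$ be a shortest directed cycle of the component, where a loop counts as a cycle. If $Z$ contained all $n$ servers, any further arc would close a shorter cycle. So $Z$ misses a server, and the component has an arc $(u,a)$ with $u\in Z$ and $a\notin Z$.

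Put $M=n+9$. We use three chains of unit tasks, without delays. A \emph{single} job has one task, at $a$. A \emph{short} job visits $u$ and then $a$. A \emph{long} job starts at $a$, follows a shortest path to $Z$, and goes around $Z$ until its $M$-th visit to $u$. It has one task at $a$, at most $M$ at any server, and at most $nM$ in total. The policy gives long jobs the lowest priority at $a$ and the highest priority elsewhere. Call the tasks of single and short jobs at $a$ \emph{final}.

A \emph{frame} is an interval of length $M+1$ at whose first instant the adversary injects a load of at most $M$ per server. After an initial burst, the adversary uses only disjoint frames, so its rate is $M/(M+1)$. All events occur at integer times. Suppose that the only uncompleted tasks are $X>M+2$ active final tasks, which the initial burst can arrange.

{\bf Step 1.} Run $N=\lfloor X/2\rfloor$ frames, each with one long job and $M-1$ single jobs. The number of final tasks drops by two per frame, and $a$ executes only final tasks. Then wait for $N+1$ time units. Server $a$ is now empty, and $u$ has executed at most $N$ tasks. So the long jobs have at least $N(M-1)$ tasks left at $u$.

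{\bf Step 2.} Run frames with $M$ short jobs each, until all long jobs are completed at the end of a frame. While a long job is pending, a task of some long job is executed in every time unit. Hence the number $F$ of frames is at most $nN$. Server $u$ spends at most $F(M+1)-N(M-1)$ time on the $FM$ short jobs. The number $H$ of short jobs left at $u$ therefore satisfies $H\ge N(M-1)-F\ge8N$.

{\bf Step 3.} During the next $H$ time units, $u$ passes these jobs to $a$. Within this interval, run $\lfloor H/(M+1)\rfloor$ frames with $M$ single jobs each. Server $a$ completes at most $H$ tasks. At the end only active final tasks remain, and their number is at least
\[
M\lfloor H/(M+1)\rfloor\ge H/2-M\ge2X-2-M>X .
\]
Repeating the three steps makes the queue at $a$ unbounded.
\end{proof}

\begin{theorem}\label{thm:top}
Let $\kappa$ be the number of servers in a largest strong component of $G$. Below, a component consisting of a single server may have a loop.
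\begin{itemize}
\item[(a)] If every strong component is a single server or a ring, then $r^*(G,\Delta,\theta)=1/Y_\kappa$.
\item[(b)] $G$ is universally stable for $(1,1)$ if and only if every strong component is a single server or a ring.
\item[(c)] For $(\Delta,\theta)\ne(1,1)$, $G$ is universally stable if and only if every strong component is a single server.
\item[(d)] For every $G$, we have $1/\kappa\le r^*(G,\Delta,\theta)\le1/\kappa+\kappa^4\theta/\Delta$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $Y_1=1$ and $Y_n$ is nondecreasing, Theorems~\ref{thm:stable} and~\ref{thm:ntg} give (a). Part (b) follows from (a) and Proposition~\ref{prop:unit}, because $Y_n=1$ when $\Delta=\theta=1$. In (c), sufficiency is (a). For necessity, a component with at least two servers contains some $R_n$ as a subgraph, and Theorem~\ref{thm:ntg} gives $r^*\le1/Y_n<1$. Part (d) follows from Theorems~\ref{thm:stable} and~\ref{thm:fifo}(b), the upper bound being trivial for $\kappa=1$.
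\end{proof}

By (d), if the adversary may choose $\Delta$ or $\theta$ freely, the threshold of every topology is exactly $1/\kappa$. Nothing changes if the topology of the system must equal $G$, rather than be contained in it. The adversary can first inject one two-task job per arc and wait until these jobs are completed.

\section{Job Properties that Affect the Threshold}

In~\cite{CEFT}, processing times, activation delays and feasibility functions are each shown to be able to destabilize some system. On the ring, Theorems~\ref{thm:stable} and~\ref{thm:ntg} measure the effect of each on the threshold.

\subsection{Processing Times}

For jobs without forks,
\[
r^*(R_n,1,\theta)=\frac{\theta}{1-(1-\theta)^n}.
\]
The unstable jobs are chains that visit each server at most once. Thus any variation in processing times, however small, destroys the universal stability of every ring. For $n=2$ and $\theta<1$, the threshold $1/(2-\theta)$ lies strictly below the value $(1+\theta)/2$ of the classical two-station example. As $n$ grows, the threshold tends to $\theta$. So $T_{min}/T_{max}$ is the best guarantee that holds for rings of all sizes.

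\subsection{Activation Delays}

Theorem~\ref{thm:stable} allows any bound $D$ on the delays, and Theorem~\ref{thm:ntg} uses no delays. Bounded activation delays therefore do not change the threshold of a ring, although they may matter for a particular policy.

\subsection{Forks and Joins}

Theorem~\ref{thm:stable} also allows all AND/OR joins, and Theorem~\ref{thm:ntg} uses none. So, for a given fan-out, joins do not change the threshold either. Forks do. For unit tasks,
\[
r^*(R_n,\Delta,1)=\frac{\Delta}{n(\Delta-1)+1}.
\]
Allowing a task to release two tasks instead of one lowers the threshold from $1$ to $2/(n+1)$. By Theorem~\ref{thm:fifo}(a), such jobs make \textit{FIFO} unstable at any given rate $r$ on a ring of $\lfloor2/r\rfloor+1$ servers.

\section{Future Work}

We have not determined what happens at the rate $1/Y_n$ itself. The exact threshold of \textit{FIFO} on the ring is also open. We located it within a factor $1+1/n$ when $\Delta\ge2$, but our bounds are far apart for chains with $\theta$ close to $1$. Finally, for fixed $\Delta$ and $\theta$, it would be interesting to compute the threshold of strong components other than rings, starting with the bidirectional ring. There a server has several predecessors, and Lemma~\ref{lem:game}(b) needs a replacement.

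\begin{thebibliography}{99}

\bibitem{ABS} C.~\`Alvarez, M.~Blesa and M.~Serna. A characterization of universal stability in the adversarial queuing model. \emph{SIAM J. Comput.}, 34(1):41--66, 2004.

\bibitem{AAFLLK} M.~Andrews, B.~Awerbuch, A.~Fern\'andez, T.~Leighton, Z.~Liu and J.~Kleinberg. Universal-stability results and performance bounds for greedy contention-resolution protocols. \emph{J. ACM}, 48(1):39--69, 2001.

\bibitem{BGL} R.~Bhattacharjee, A.~Goel and Z.~Lotker. Instability of FIFO at arbitrarily low rates in the adversarial queueing model. \emph{SIAM J. Comput.}, 34(2):318--332, 2005.

\bibitem{BKRSW} A.~Borodin, J.~Kleinberg, P.~Raghavan, M.~Sudan and D.~P. Williamson. Adversarial queuing theory. \emph{J. ACM}, 48(1):13--38, 2001.

\bibitem{Bou} A.~Bouillard. Stability and performance guarantees in networks with cyclic dependencies. arXiv:1810.02623, 2018.

\bibitem{Bra1} M.~Bramson. Instability of FIFO queueing networks. \emph{Ann. Appl. Probab.}, 4(2):414--431, 1994.

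\bibitem{Bra2} M.~Bramson. Instability of FIFO queueing networks with quick service times. \emph{Ann. Appl. Probab.}, 4(3):693--718, 1994.

\bibitem{CEFT} V.~Cholvi, J.~Echag\"ue, A.~Fern\'andez Anta and C.~Thraves Caro. System stability under adversarial injection of dependent tasks. arXiv:1910.01869, 2019.

\bibitem{DV} J.~G. Dai and J.~H. Vande Vate. The stability of two-station multitype fluid networks. \emph{Oper. Res.}, 48(5):721--744, 2000.

\bibitem{DW} J.~G. Dai and G.~Weiss. Stability and instability of fluid models for reentrant lines. \emph{Math. Oper. Res.}, 21(1):115--134, 1996.

\bibitem{Goel} A.~Goel. Stability of networks and protocols in the adversarial queueing model for packet routing. \emph{Networks}, 37(4):219--224, 2001.

\bibitem{KS} P.~R. Kumar and T.~I. Seidman. Dynamic instabilities and stabilization methods in distributed real-time scheduling of manufacturing systems. \emph{IEEE Trans. Automat. Control}, 35(3):289--298, 1990.

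\bibitem{RS} A.~N. Rybko and A.~L. Stolyar. Ergodicity of stochastic processes describing the operation of open queueing networks. \emph{Probl. Inf. Transm.}, 28(3):199--220, 1992.

\bibitem{TG} L.~Tassiulas and L.~Georgiadis. Any work-conserving policy stabilizes the ring with spatial re-use. \emph{IEEE/ACM Trans. Netw.}, 4(2):205--208, 1996.

\end{thebibliography}

\end{document}
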